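# Thinking With One Head

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does a RASP program gain from having many attention heads? RASP measures a program by its layers and its heads, and the standard way to remove heads spends one layer on each. We show that the number of heads need not enter the cost in depth at all. Every RASP program with $L$ layers has an exact equivalent with $7L+2$ layers and one head per layer. The simulation is deterministic, has fixed width at all input lengths, and needs no margin between selected and unselected keys. For programs that aggregate integers, it preserves logarithmic precision. It extends to selectors defined by polynomial inequalities, and the remaining selector can always be a single dot-product threshold. Finally, we mark the limits of this collapse. Some extra depth is necessary, and on real-valued tokens there is no such collapse for arbitrary predicates or for hard attention.

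## 1. Introduction

We study the *head count* of programs in RASP, the language that Weiss, Goldberg and Yahav (2021) introduced as a model of transformer encoders. Their compiler places dependent aggregations in different layers. Within a layer, it charges one head for each distinct selector. They use both counts to predict how large a transformer a task needs, and find that accuracy usually falls when either is reduced. We ask whether the head count says anything about a task that the layer count does not.

Earlier work suggests that it should. Additional heads provably help a single softmax layer (Yu et al., 2025; Hsu & Xu, 2026; Rajaraman et al., 2026), and Yu et al. conjecture that for deep models the relevant quantity is the product of layers and heads. Saha et al. (2026) show, under SETH, that many heads of logarithmic dimension are essentially no faster to evaluate together than separately. The standard single-head simulation runs $H$ heads one after another, turning $L$ layers into $LH$ (see Ahvonen et al., 2026). Single-head universal approximation (Kajitsuka & Sato, 2024) lets the network depend on the input length.

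For RASP, we replace $LH$ by $7L+2$. A layer with any number of heads becomes seven single-head layers, although each of them makes only one binary decision per pair of positions. The price is width: the number of s-ops stays independent of the input length, but grows very quickly with the original program.

The construction borrows from computational geometry. Using a small sample to settle most of a range query goes back to Clarkson (1987) and Haussler & Welzl (1987), and Gupta et al. (2025) use range searching to evaluate low-dimensional attention quickly. Replacing random samples by expanders follows Katz & Sharir (1997). Our contribution is to fit both the search for the samples and the unsettled work of all the heads into a fixed number of selection matrices.

## 2. Overview

We call a position a *row* when it acts as a query and a *column* when it acts as a key.

**Example: many prefix sums.** Suppose that head $h$ sums a value $v(j)$ over the columns with $\kappa_h(j)<\theta_h(i)$, for $H$ unrelated keys $\kappa_1,\dots,\kappa_H$. Taking the `or` of the selectors does not help, since a row cannot tell which of them chose a given column.

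Imagine instead that for each $h$ the keys have been sorted and cut into $H$ equal *slabs*. A query $\theta_h(i)$ splits at most one slab. Every other slab is selected entirely or not at all, so its total is enough. Row $i$ therefore has only $n/H$ individual decisions to make for each head, and $n$ altogether.

These decisions fit in one row of one selector. Cut the positions into $H$ blocks, and let the $t$-th position of block $h$ hold the $t$-th key of *every* slab of head $h$. Within block $h$, row $i$ applies its comparison to the one slab that it splits.

**Finding the slabs.** This appears circular, because sorting by $H$ keys is itself a job for $H$ heads. Moreover, vector keys have no useful sorted order. We replace sorting by a small sample of keys, which classifies all keys so that each query leaves few of them undecided.

To find a good sample, we cut the input into many groups. Each position proposes its neighbours in an expander graph as a sample for its own group. Testing a proposal requires many scans, but only of that group. If the groups are small enough, all the scans again fit in one row.

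## 3. The single-head compilation

**Programs.** Positions are $0,\dots,n-1$, and tokens are fixed-length tuples of numbers. The elementwise operations are $+,-,\times,/$ (with $x/0=0$), comparisons and the ternary operator, with rational constants. We also allow integer division and remainder on *discrete* s-ops, meaning those built from `indices`, constants and outcomes of comparisons.

A *layer* applies aggregations to s-ops that are already available, and then elementwise operations. Its *heads* are its distinct selectors. A program has *logarithmic precision* if all its values are ratios of $O(\log n)$-bit integers.

**Selectors.** An *atom* is $\operatorname{sign}(q(i)\cdot k(j))$, where $q$ and $k$ are tuples of s-ops. Expanding into monomials shows that the sign of any polynomial in query-side and key-side s-ops is an atom.

- A *polynomial selector* is a Boolean function of finitely many atoms.
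- A *comparison selector* is one whose atoms all have the form $\operatorname{sign}(\kappa(j)-\theta(i))$, with $k=(\kappa,1)$ and $q=(1,-\theta)$. These are RASP's usual selectors, combined by `and`, `or` and `not`.
- A *threshold selector* has the form $[q(i)\cdot k(j)>0]$.

**Theorem 1.** *Let $P$ have $L$ layers, polynomial selectors, and any number of heads. There is a program $P'$ with $7L+2$ layers and one head per layer that agrees with $P$ on all inputs of all lengths. Moreover:*

*(a) All selectors of $P'$ can be taken to be threshold selectors.*

*(b) If $P$ uses only comparison selectors, those of $P'$ can instead be taken to be comparison selectors.*

*(c) If $P$ has logarithmic precision and aggregates only integers, then $P'$ has logarithmic precision.*

The theorem also holds if $P$ uses other total elementwise functions, which $P'$ simply inherits. Below, "constant" means depending only on $P$.

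### 3.1 Building blocks

The next three lemmas hold for both *kinds* of selector, comparison and threshold. The selectors "always", "never", $j<i$, and equality of integers are of both kinds. For the last, use $1-(a-b)^2>0$.

**Lemma 2 (cases).** *Let rows and columns carry labels $\alpha(i)$ and $\beta(j)$ from fixed finite sets, and let the selectors $S_{\alpha\beta}$ all be of one kind. Then $S_{\alpha(i)\beta(j)}(i,j)$ is a selector of that kind.*

*Proof.* For comparisons, take the `or` over all pairs of labels of $[\alpha(i)=\alpha]\wedge[\beta(j)=\beta]\wedge S_{\alpha\beta}$. For thresholds, concatenate the vectors $[\alpha(i)=\alpha]\,q_{\alpha\beta}(i)$ into one query and the vectors $[\beta(j)=\beta]\,k_{\alpha\beta}(j)$ into one key. ∎

**Lemma 3 (sums).** *Given a selector $S$, one head of the same kind can give every row $i$ the sums $\sum_j S(i,j)v(j)$ for constantly many s-ops $v$. It can also deliver constantly many values held by position $0$.*

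*Proof.* As in the original `selector_width`, force column $0$ to be selected, using Lemma 2. Aggregating $[j=0]$ reveals the number of selected columns, so averages become sums. Aggregating $[j=0]x(j)$ reveals $x(0)$, and aggregating $[j\ne0]v(j)$ reveals the required sum without its first term. Let position $0$ deliver its keys and values. Each row can then evaluate $S(i,0)$ itself and add that term. ∎

From now on heads compute sums. We call the aggregated s-ops *slots*. A column writes zero in any slot that we do not mention.

**Lemma 4 (fetching).** *If each row knows a set $A$ of at most $C$ positions, with $C$ constant, one head gives it $x(a)$ for every $a\in A$ and constantly many s-ops $x$.*

*Proof.* Select $j\in A$. This is an `or` of equalities, and also the threshold $1-\prod_{a\in A}(j-a)^2>0$. Column $j$ writes $j^e x(j)$ for each $e<C$. The row now knows $\sum_{j\in A}p(j)x(j)$ for every polynomial $p$ of degree below $C$. Take $p$ to be each Lagrange basis polynomial of $A$. ∎

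**Removing Boolean combinations.** Any function of finitely many signs is a polynomial in those signs. A product of atoms is an atom, because
$$(q\cdot k)(q'\cdot k')=(q\otimes q')\cdot(k\otimes k').\tag{1}$$
Also $\operatorname{sign}x=[x>0]-[-x>0]$. So a sum over a polynomial selector is a fixed rational combination of sums over threshold selectors. This is the product-of-signs device of Ben-Or, Kozen & Reif (1986). For part (a) we apply it first. It adds heads but no layers.

**Two geometric facts.** For $z,z'\in\mathbb R^d$ with $d\ge2$, define the *wedge*
$$W(z,z')=\{k:(z\cdot k)(z'\cdot k)<0\}.$$
For a list $R$ of vectors, let $Z(R)$ list the generalized cross products, with both signs, of all choices of $d-1$ vectors from $R$ and the standard basis. Its length depends only on $d$ and $|R|$. Its entries are integer polynomials in the coordinates of $R$.

**Lemma 5 (rays).** *For every $q$ there is a set $Y$ of at most $d$ entries of $Z(R)$ such that $q$ is a combination of $Y$ with strictly positive coefficients, and no wedge $W(z,z')$ with $z,z'\in Y$ contains a member of $R$. Elementwise operations can find such a $Y$.*

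The Margulis graph on $\mathbb Z_m^2$ joins $(x,y)$ to $(x\pm2y,y)$, $(x\pm(2y+1),y)$, $(x,y\pm2x)$ and $(x,y\pm(2x+1))$. Let $\Gamma_\ell(t)$ list the $8^\ell$ endpoints of the walks of length $\ell$ from $t$.

**Lemma 6 (samples).** *For all $d\ge2$ and $\eta>0$ there is an $\ell$ such that the following holds for all large $m$. For any vectors $k_u\in\mathbb R^d$ indexed by $u\in\mathbb Z_m^2$, there is a vertex $t$ such that every wedge containing $k_u$ for more than $\eta m^2$ indices contains some $k_u$ with $u\in\Gamma_\ell(t)$.*

Both lemmas are proved in Appendix A.

### 3.2 Proof of Theorem 1

Consider one layer of $P$, with selectors $S_1,\dots,S_H$. It suffices to compute $\sum_jS_h(i,j)v(j)$ for every head $h$ and every aggregated s-op $v$, including $v=1$. The averages and the layer's elementwise operations can then be evaluated locally.

Number the atoms $c=1,\dots,D$, repeating them if necessary so that each belongs to one head. Pad their vectors $q_c,k_c$ to a common dimension $d\ge2$. Set $\eta=1/(8Dd^2)$ and take $\ell$ from Lemma 6. Let $\zeta$ be the length of $Z(R)$ when $|R|=8^\ell$, and put $T=D\zeta^2$. Choose an integer $\gamma$ such that $G=\gamma^2\ge T$ for every layer of $P$.

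Let $m=\lfloor\sqrt n/\gamma\rfloor$ and $N=m^2$. For $g<G$, *group* $g$ consists of the positions $gN+t$ with $t<N$. We identify the offsets $t$ with $\mathbb Z_m^2$. At most $2\gamma\sqrt n$ positions are *left over*.

**Two initial layers.** The first layer computes $n$. The second computes $m$ by counting the positions $j\ge1$ with $(\gamma j)^2\le n$.

The first layer also broadcasts the first $n_0$ tokens in separate slots, for a constant $n_0$. If $n<n_0$, each position evaluates $P$ on its own and ignores the other layers. We may therefore assume that $n$ is large.

Each layer of $P$ now becomes the following seven.

**1. Fetch.** For each atom $c$, position $gN+t$ fetches the keys $k_c(gN+u)$ with $u\in\Gamma_\ell(t)$. This list is its *candidate* for $(c,g)$. It also fetches $k_c(g'N+t)$ for every $g'<G$. Lemma 4 does all this with one head.

**2. Test.** A row in group $g$ has $T$ questions, one for each atom $c$ and each pair of entries $z,z'$ of $Z(R)$, where $R$ is its candidate for $(c,g)$. The question is how many keys $k_c$ of group $g$ lie in $W(z,z')$.

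If its $a$-th question is $(c,z,z')$, the row selects column $aN+u$ exactly when
$$k_c(gN+u)\in W(z,z').$$
That column exists because $a<T\le G$, and it fetched this key in step 1. It writes $1$ in slot $a$. No other columns are selected, so slot $a$ answers question $a$.

Wedge membership is a threshold by (1). For comparison atoms, $k_c=(\kappa,1)$, and $z\cdot k_c$ is $\pm1$, $\pm\kappa$, or $\pm(\kappa-\kappa')$ with $\kappa'$ known to the row. Membership is then a comparison selector. In both cases Lemma 2 gives a single head, with $g$ and $a$ as labels.

A candidate *passes* if each of its wedges that contains none of its members contains at most $\eta N$ keys of the group. By Lemma 6, some candidate passes for every $(c,g)$.

**3. Elect.** Using the selector $j<i$, count the earlier passing candidates, with one slot per $(c,g)$. The owner of the first passing candidate can now recognize itself. Call that candidate $R_{c,g}$.

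**4. Broadcast.** Select all columns, and let each winner write $R_{c,g}$ in its own slots.

Each position $j$ now computes its *type*. In group $g$, this consists of $g$ and the signs of $z\cdot k_c(j)$ for all $c$ and all $z\in Z(R_{c,g})$. Leftover positions share one extra type. The set $\mathcal T$ of possible types has constant size.

Each row $i$ applies Lemma 5 to $q_c(i)$ and $R_{c,g}$, obtaining sets $Y_{c,g}$. A type in group $g$ is *open for $(i,h)$* if, for some atom $c$ of head $h$, it records both a positive and a negative sign on $Y_{c,g}$. The leftover type is always open.

Suppose that the type of $j$ is not open. For each atom $c$ of head $h$, the query $q_c(i)$ is a positive combination of $Y_{c,g}$. Hence the sign of $q_c(i)\cdot k_c(j)$ is the common nonzero sign recorded on $Y_{c,g}$, or zero if there is none. Row $i$ can thus compute $S_h(i,j)$ from the type alone.

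On the other hand, a key in group $g$ that records both signs on $Y_{c,g}$ lies in one of at most $d^2$ wedges. These contain no member of $R_{c,g}$, so each contains at most $\eta N$ keys of the group. For every row $i$ and large $n$,
$$\sum_{h=1}^H\#\{j:\text{the type of }j\text{ is open for }(i,h)\}\le DGd^2\eta N+2H\gamma\sqrt n\le n/4.\tag{2}$$

**5. Count.** Use the selector $j\ge i$, with separate slots for each type. Each position $i$ learns the number $\rho(i)$ of later positions of its own type. Position $0$ learns the size of every type and its total for every value $v$.

**6. Scatter.** Put $K=2H|\mathcal T|$ and $\mu=\lfloor n/K\rfloor\ge n/(2K)$. The *slab* $(\tau,b)$ consists of the positions of type $\tau$ with $\lfloor\rho/\mu\rfloor=b$. Since $b<2K$, there are constantly many slabs.

Row $i$ selects the columns with $\rho(j)\equiv i\pmod\mu$. Each column writes a presence flag, its keys and its values in the slots of its own slab. A slab has at most one member with each residue, so the row receives that member from every slab that has one. By Lemma 3, the same head delivers the sizes and totals held by position $0$.

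For $a<K$, call the positions $a\mu,\dots,a\mu+\mu-1$ *block* $a$. Every block now holds a complete copy of every slab, with at most one member of each slab per position.

**7. Answer.** A *job* of row $i$ is a pair $(h,\sigma)$, where $\sigma$ is a nonempty slab whose type is open for $(i,h)$. The row knows its jobs. A type of size $s$ has at most $s/\mu+1$ nonempty slabs, so by (2) the number of jobs is at most
$$\frac{n}{4\mu}+H|\mathcal T|\le\frac K2+\frac K2=K.$$

The row assigns its $a$-th job to block $a$. If that job is $(h,\sigma)$, it selects a column in block $a$ exactly when the column holds a member $j$ of $\sigma$ and $S_h(i,j)=1$. It selects no other columns.

This is one head by Lemma 2. A row's label is its list of jobs. A column's label is its block, together with the set of slabs from which it holds a member.

For every slab $\sigma$ from which it holds a member $j$, a column in block $a$ writes $v(j)$ in slot $(a,\sigma,v)$. The row reads the slot of its $a$-th job, which contains exactly
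$$\sum_{j\in\sigma}S_h(i,j)v(j).$$
Adding these results over the jobs of head $h$ accounts for all open types. For every other type, the row knows whether $S_h$ selects it, and adds its total if so. This gives the required sums.

All seven selectors are of the required kind, which proves (a) and (b). For (c), every slot is either a sum of $O(\log n)$-bit integers or a sum with constantly many nonzero terms. Every other new value comes from constantly many arithmetic operations. ∎

## 4. Implications and insights

**Heads and layers.** For a task expressible in RASP, let $L^*$ be the least number of layers of any program for it. Let $H^*$ be the least number of heads, added over all layers. A layer without a head can be merged into a neighbour, so Theorem 1 gives
$$L^*\le H^*\le7L^*+2.$$
When width is free, the two measures agree up to an absolute constant. This does not contradict the accuracy drops reported by Weiss et al., which concern training at limited width with no added layers.

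**Composite selectors.** Tracr (Lindner et al., 2023) excludes general Boolean combinations of selectors, and one might suspect that such a combination is many heads in disguise. Part (a) shows that the collapse does not depend on them. One test $q\cdot k>0$ per layer suffices, in a dimension independent of $n$.

**ReLU attention.** A ReLU head (Wortsman et al., 2023) computes, up to scaling, $\sum_j\max(0,q(i)\cdot k(j))\,v(j)$. This is a threshold head that sums $k(j)v(j)$, followed by a local product with $q(i)$.

If all queries and keys are integer vectors, every score in our simulation is an integer. On integers, $[x>0]=\max(0,x)-\max(0,x-1)$, so two single-head ReLU layers implement each threshold layer. Hence $L$ layers with any number of such heads are simulated exactly by $14L+4$ layers with one ReLU head each, given the elementwise operations of Section 3.

## 5. Tightness

We examine three ways in which one might try to strengthen Theorem 1: keeping the depth, allowing any predicate, and replacing selection by hard attention. The proofs are in Appendix B.

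**Keeping the depth.** Let position $0$ hold an integer $q$, and let each other position hold a pair $(t_j,b_j)$, where $0\le q,t_j<n$ and $b_j\in\{0,1\}$. Position $0$ must output both $\#\{j:t_j<q\}$ and $\#\{j:b_j=1\}$. One layer with two comparison heads does this.

**Proposition 7.** *No logarithmic-precision program with one layer and one head solves this task, even with arbitrary predicates and arbitrary elementwise functions.*

The next two results concern exact computation on real tokens, with the elementwise operations of Section 3. They place no bound on depth or width.

**Allowing any predicate.** The geometry in our construction cannot be dispensed with.

**Proposition 8.** *For every $H$ there is a one-layer program with $H$ heads, whose selectors depend only on $i,j,n$, such that every equivalent program has at least $H$ heads in total, whatever predicates it uses.*

**Hard attention.** A *hard* head averages over the columns that maximize $q(i)\cdot k(j)$. Consider tokens $(a_1,b_1,\dots,a_H,b_H)\in\mathbb R^{2H}$. For each $h$, row $i$ must output the index $j$ minimizing $|a_h(i)-b_h(j)|$, with the promise that it is unique. One layer with $H$ hard heads solves this, using the scores $2a_h(i)b_h(j)-b_h(j)^2$.

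**Proposition 9.** *Every program for this task that uses only hard heads has at least $H$ heads in total.*

RASP solves the same task in two layers. The first ranks the $b_h$, breaking ties by position, and counts those below $a_h(i)$. The second retrieves the two neighbouring ranks. By Theorem 1, sixteen RASP heads in total suffice for every $H$. So the head count of a RASP program is not, in general, an upper bound for hard-attention transformers.

## 6. Conclusions

In RASP, any number of heads can be exchanged for a factor of seven in depth and a sufficiently large fixed width. The reason is that a polynomial selector leaves only a small fraction of its decisions to be made key by key, and one head has room for those of all the others.

We have not shown that seven is the best factor, and Proposition 7 covers only depth one. The width we obtain is far too large for practical use. The construction is for encoders, and makes no claim about causal masking, softmax heads, or the proposed `select_best` extension of RASP.

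# Appendices

## A. The geometric lemmas

**Proof of Lemma 5.** If $q=0$, take $Y=\emptyset$. Otherwise, consider the vectors $x$ such that
$$\operatorname{sign}(w\cdot x)\in\{0,\operatorname{sign}(w\cdot q)\}$$
for every $w$ in $R$ or in the standard basis. They form a polyhedral cone containing $q$. The cone lies in a closed orthant, so it is generated by its extreme rays.

Each extreme ray is orthogonal to $d-1$ linearly independent vectors $w$, and is therefore generated by an entry of $Z(R)$. By Carathéodory's theorem, $q$ is a strictly positive combination of a linearly independent set $Y$ of these generators. No $w\in R$ has opposite signs on two vectors of the cone, which gives the wedge condition.

To find $Y$, try all subsets of at most $d$ entries, using Gaussian elimination and comparisons. This takes constantly many operations. ∎

**Proof of Lemma 6.** We use two published results.

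- *Partition theorem* (Matoušek, 1992). For $2\le s<N$, any $N$ points in $\mathbb R^d$ can be partitioned into classes with sizes in $[s,2s)$, so that for every hyperplane at most $C_d(N/s)^{1-1/d}$ classes have points strictly on both sides. Here $C_d$ depends only on $d$.
- *Expansion* (Gabber & Galil, 1981; Hoory et al., 2006, Theorem 8.2). All nontrivial eigenvalues of the normalized adjacency matrix of the Margulis graph have absolute value at most $\lambda=5\sqrt2/8<1$.

Let $N=m^2$. We first deal with repeated and degenerate vectors. Only finitely many sign patterns $(\operatorname{sign}(z\cdot k_u))_u$ occur. For each nonzero pattern, fix a representative $z$ and a number $\delta>0$ smaller than every nonzero $|z\cdot k_u|$. The hyperplanes $z\cdot x=\pm\delta$ avoid all the vectors, and the sides on which $k_u$ lies determine its sign. Perturb the vectors to distinct points without moving any across these finitely many hyperplanes.

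Choose an integer $r\ge2$ with $16C_dr^{-1/d}\le\eta$. Apply the partition theorem to the perturbed points with $s=\lceil N/r\rceil$. For large $N$, we have $2\le s<N$ and $s\le2N/r$. We obtain at most $r$ classes of indices, each of size at least $N/r$.

Suppose that a wedge contains some but not all of the original vectors of a class. Then one of the wedge's two sign patterns is nonconstant on the class. So the class has perturbed points on both sides of one of at most four hyperplanes. Such classes contain at most
$$4C_dr^{1-1/d}\cdot2s\le16C_dr^{-1/d}N\le\eta N$$
indices in total. A wedge containing more than $\eta N$ vectors must therefore contain an entire class.

It remains to find $t$ such that $\Gamma_\ell(t)$ meets every class. For a class $Q$, let $X$ be the set of vertices with no walk of length $\ell$ into $Q$. The expander mixing lemma, applied to the $\ell$-th power of the graph, gives
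$$|X||Q|/N\le\lambda^\ell\sqrt{|X||Q|}.$$
Hence $|X|\le\lambda^{2\ell}rN$. Choose $\ell$ with $r^2\lambda^{2\ell}<1$. The at most $r$ sets $X$ then fail to cover the graph, and any vertex outside them works. ∎

## B. The lower bounds

**Proof of Proposition 7.** Fix a large $n$, put $M=\lfloor\frac12\log_2n\rfloor$, and restrict to $q,t_j<M$. Whether row $0$ selects column $j$ depends only on $q$, $j$ and the token at $j$. The tuple $V_j(t_j,b_j)$ supplied by that column does not depend on $q$.

Fix $q$ and $j$. Two tokens $(t,0)$ and $(t',1)$ cannot both be unselected at $j$, since exchanging them must change the second output. So there is a bit $e_j(q)$ such that every token $(t,e_j(q))$ is selected at $j$.

There are at most $2^M\le\sqrt n$ functions $e_j$. Hence some set $J$ of at least $\sqrt n/2$ positions shares the same function $e$. Fix the tokens at the other positions $j\ge1$.

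For a query $q$ and a sequence $t=(t_j)_{j\in J}$, give each $j\in J$ the token $(t_j,e(q))$. All of $J$ is then selected. For fixed $q$, the aggregate at row $0$ determines, and is determined by,
$$\Sigma_b(t)=\sum_{j\in J}V_j(t_j,b),\qquad b=e(q).$$
By logarithmic precision, $\Sigma_b$ takes only $n^{O(1)}$ values for each $b$ in the range of $e$.

However, the sequences $t$ have at least $(|J|/M)^{M-1}=n^{\Omega(\log n)}$ different histograms. So two sequences with different histograms agree on $\Sigma_b$ for every $b$ in the range of $e$. For some $q$ they have different numbers of entries below $q$, yet row $0$ gives the same output on both. ∎

**Traces.** The *trace* of a run records all selection matrices and the outcomes of all elementwise comparisons, including the zero test in each division. A fixed program makes $O(n)$ elementwise comparisons on inputs of length $n$.

By induction over the program, the trace determines every discrete s-op. It also determines every other value as a rational function, over $\mathbb Q$, of the input coordinates. Call an input *generic* if its coordinates are algebraically independent over $\mathbb Q$. On a generic input, two such values are equal exactly when their rational functions are identical.

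**Proof of Proposition 8.** For each $n$, choose $H$ Boolean $n\times n$ matrices independently and uniformly at random. The program aggregates its real input under each of them. Fix one generic input of each length. The output on this input determines all $H$ matrices.

Consider a program with $H'<H$ heads in total, and leave its predicates unspecified. However they are chosen, the output on our input is determined by the trace. There are at most $2^{H'n^2+O(n)}$ traces. So the probability that some choice of predicates makes the program correct at length $n$ is at most $2^{-n^2+O(n)}$.

The probability that it can be made correct at all lengths is therefore zero. There are only countably many programs with unspecified predicates, so almost every choice of matrices defeats them all. ∎

**Proof of Proposition 9.** Suppose that a correct program has $H'$ hard heads in total. Its *short trace* records the elementwise comparisons and, for each head and row, only the first maximizing column. There are at most $2^{O(n)}n^{H'n}$ short traces.

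On generic inputs, the short trace determines the full trace. Indeed, suppose inductively that the scores of a head are known as rational functions. The maximizing columns of a row are exactly those whose score is the same function as that of the recorded column.

A rational function over $\mathbb Q$ that takes an integer value at a generic input is constant. Hence the short trace determines the output on generic inputs.

All $n^{Hn}$ outputs are possible: choose the $b_h(j)$ distinct, and place each $a_h(i)$ close to whichever one is desired. Each output occurs on a nonempty open set of inputs, and so on a generic input. Therefore
$$n^{Hn}\le2^{O(n)}n^{H'n}$$
for all $n$, which forces $H'\ge H$. ∎
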